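# Divergence of the susceptibility on the Nishimori line in two dimensions with uncorrelated or weakly correlated disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average energy of the ±J Ising spin glass is analytic along the Nishimori line, and remains so when the disorder is weakly correlated by a plaquette term. We prove that the magnetic susceptibility diverges on this line for the square lattice. The result holds for the standard uncorrelated model and for plaquette couplings $0\le K_2\le 1/20$. In this range a finite susceptibility implies exponential decay of correlations, also under fixed boundary conditions. The high-temperature phase therefore ends at a critical point, where the susceptibility and the correlation length diverge. The proof rests on inequalities of the Simon type for frustrated planar systems, obtained by combining Pfaffian identities with gauge symmetry. We do not prove that ferromagnetic order sets in immediately beyond this point.

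## I. Introduction

Little is known rigorously about phase transitions in spin glasses with short-range interactions. Much of the available information comes from gauge symmetry, which gives the average energy exactly on the Nishimori line [1]. The line is paramagnetic at high temperature and ferromagnetic at low temperature [2], yet the energy is analytic and the specific heat is bounded along it. Nishimori [3] showed that these two properties survive when frustration is suppressed by a weak plaquette term in the distribution of disorder. He pointed out that the expected singularity of the susceptibility had not been established in finite dimensions, even for uncorrelated disorder. For correlated disorder he left open the existence of a transition as well.

The square lattice is of particular interest because its Nishimori point gives the optimal error threshold of the toric code [4]. Numerical studies show a continuous transition at a fraction of about $0.109$ of negative bonds [5–7]. Rigorous work has bounded the location of the transition [2,8,9], and has settled questions about the shape of the phase boundary in mean-field models and on a decorated lattice [10]. A divergent susceptibility was recently derived for another correlated model by an exact mapping to the pure ferromagnet [11]. In that model the distribution of disorder itself becomes critical, and the energy is singular. For the ±J model we know of no earlier argument excluding a first-order transition, at which the susceptibility and the correlation length would stay finite.

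For Ising ferromagnets this possibility is excluded by the Simon–Lieb inequality [12,13]. That inequality requires positive couplings. In a frustrated system, a spin could be nearly uncorrelated with each boundary spin and still be determined by all of them together.

We show that planarity and gauge symmetry can replace positivity. On the Nishimori line of the square lattice, for $0\le K_2\le1/20$, we prove that a finite susceptibility implies exponential decay of correlations, and that the susceptibility diverges at the end of the high-temperature phase. Two known facts enter. Correlations of order and disorder variables in a planar Ising model obey Pfaffian identities for couplings of any sign [14–16]. On the Nishimori line, a disorder variable can be removed from an average by a change of variables, as was used by Merz and Chalker [17]. The overall strategy resembles the finite-volume criteria for Anderson localization [18]. The main new ingredient is a conditional inequality, Eq. (15), which involves squared correlations and no factor of the length of the boundary. This makes the ordinary susceptibility accessible.

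Section II states the results and derives the inequalities. Section III concludes, and two proofs are given in the Appendixes.

## II. Ising spin glass on the square lattice

### A. Model of correlated disorder

Let $|x|$ be the maximum norm on $\mathbb Z^2$ and $B_n=\{x:|x|\le n\}$. The bonds and plaquettes of a finite set $\Lambda$ are those with all their sites in $\Lambda$. Following Ref. [3], we choose $\tau_{ij}=\pm1$ with probability

$$P_\Lambda(\tau)\propto\exp\Big(K_1\sum_{\langle ij\rangle}\tau_{ij}+K_2\sum_\Box\tau_\Box\Big),\tag{1}$$

where $\tau_\Box$ is the product around a plaquette. The thermal average $\langle\cdots\rangle$ has weight $\exp(K\sum\tau_{ij}S_iS_j)$, and $[\cdots]_\Lambda$ is the average over $P_\Lambda$. We assume throughout that

$$K_1=K\ge0,\qquad 0\le K_2\le 1/20 .\tag{2}$$

The case $K_2=0$ is the usual ±J model on the Nishimori line. The letters $c,C$ denote positive absolute constants.

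Given the other bonds, $\tau_{ij}$ feels a field $h$ with $|h-K|\le 2K_2$. This field depends on six bonds, each of which changes the conditional law by at most $K_2$ in total variation. Since $6K_2\le0.3$, Dobrushin's uniqueness and comparison theorems apply [19, Chap. 8]. Thus $P_{B_N}$ converges to a Gibbs measure $\mu$ with all the lattice symmetries. Moreover, if $0\le f\le1$ depends on a finite set $\Delta$ of bonds, then

$$\begin{aligned}\big|\mu(f\mid \text{bonds at distance}\ge\ell\text{ from }\Delta)-\mu(f)\big|&\le C|\Delta|e^{-c\ell},\\ |\mu_K(f)-\mu_{K'}(f)|&\le C|\Delta|\,|K-K'| .\end{aligned}\tag{3}$$

We define the correlation function, the susceptibility (without the factor $K$) and the correlation length by

$$G(x)=\liminf_{N\to\infty}\,[\langle S_0S_x\rangle]_{B_N},\qquad \chi=\sum_xG(x),\qquad \xi^2=\frac1\chi\sum_x|x|^2G(x),\tag{4}$$

with free boundary conditions. The influence of a fixed boundary is measured by

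$$m(n)=\mu\big(|\langle S_0\rangle_n^+|\big),\tag{5}$$

where $\langle\cdots\rangle^+_n$ is the thermal average with all spins outside $B_n$ equal to $+1$.

### B. Susceptibility on the Nishimori line

#### 1. Expression of the correlation function

We use the inference form of the gauge transformation [1,20]. Let $\sigma_i$ be independent uniform signs, and put $J_{ij}=\tau_{ij}\sigma_i\sigma_j$ and $t=\tanh K$. The symbol $\mathbb E$ denotes the average over all random variables. For a finite graph $\Gamma$ define

$$Z_J[f]=2^{-|\Gamma|}\sum_\sigma f(\sigma)\prod_{\langle ij\rangle}(1+tJ_{ij}\sigma_i\sigma_j),\qquad Z_J=Z_J[1]>0,\qquad M(a,b)=\frac{Z_J[\sigma_a\sigma_b]}{Z_J}.$$

Suppose $\tau$ has law $P_\Lambda$. Since $J_\Box=\tau_\Box$, the law of $J$ is

$$\mathbb P(J)\propto\nu(J)\,Z_J,\tag{6}$$

with $\nu(J)=\exp(K_2\sum J_\Box)$. Given $J$, the law of $\sigma$ is the Ising measure with couplings $KJ$. Hence $M(a,b)=\mathbb E[\sigma_a\sigma_b\mid J]=\sigma_a\sigma_b\langle S_aS_b\rangle$, and $[\langle S_aS_b\rangle]_\Lambda=\mathbb E M(a,b)^2$.

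When $\tau$ has law $\mu$, the same calculation gives the first formula below. The second is a definition:

$$m(n)=\mathbb E\big|\mathbb E[\sigma_0\mid J,\ \sigma\text{ outside }B_n]\big|,\qquad g(x)=\mathbb E\big(\mathbb E[\sigma_0\sigma_x\mid J]^2\big).\tag{7}$$

By Jensen's inequality such quantities can only increase when we condition on more variables. In particular,

$$0\le g(x)\le G(x)\le m(|x|-1)\qquad(x\ne0).\tag{8}$$

For the lower bound, condition only on $J$ in $B_k$, let $N\to\infty$, and then let $k\to\infty$ using martingale convergence. For the upper bound, use $M^2\le|M|$ and condition also on $\sigma$ outside $B_{|x|-1}$.

#### 2. Divergence of the susceptibility

**Theorem 1.** *Consider the square lattice with $K_1=K$ and a fixed $K_2\in[0,1/20]$. Let $K_*=\inf\{K\ge0:\chi(K)=\infty\}$.*

*(a) If $\chi(K)<\infty$, then $m(n)$ and $G(x)$ decay exponentially.*

*(b) We have $0<K_*<\infty$ and $\chi(K_*)=\infty$.*

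*(c) For all $K<K_*$ sufficiently close to $K_*$,*

$$\chi(K)\ge c\,\log\log\frac1{K_*-K},\qquad \xi(K)\ge c\,(K_*-K)^{-1/30}.$$

The average energy is analytic at $K_*$, since on the square lattice it is analytic for every $K_2\ge0$ [3]. Part (a) shows that a free state with finite susceptibility never coexists with order under fixed boundary conditions. The theorem follows from a finite-size criterion, which we prove in Appendix A.

**Theorem 2.** *There are absolute constants $\varepsilon>0$ and $R_0$ such that, on the square lattice under Eq. (2), the following hold for every integer $R\ge R_0$.*

*(i) If $\sum_{R^{1/3}\le|x|\le R}\,g(x)\le\varepsilon$, then $m(R)\le R^{-3}$.*

*(ii) If $m(R)\le R^{-2}$, then $m(n)\le2^{-\lfloor n/(2R+1)\rfloor}$ for all $n$.*

*Proof of Theorem 1.* If $\chi<\infty$, then $g$ is summable by Eq. (8), and the hypothesis of (i) holds for large $R$. Part (a) follows from (ii) and Eq. (8). This also shows that $\chi<\infty$ if and only if $m(R)<R^{-2}$ for some $R\ge R_0$.

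We have $|\partial_K\langle S_0\rangle_R^+|\le CR^2$. Together with Eq. (3) this gives

$$|m_K(R)-m_{K'}(R)|\le CR^2|K-K'|.\tag{9}$$

Thus the set $\{K:\chi<\infty\}$ is open in $[0,\infty)$. It contains $K=0$, where $m=0$.

For large $K$ we use the Peierls argument. The thermal probability that a given contour is a domain wall is at most $\min(1,e^{-2K\sum\tau_{ij}})\le e^{-K\sum\tau_{ij}}$, with the sum taken along the contour. Given the other bonds, the mean of $e^{-K\tau_{ij}}$ is $\cosh(h-K)/\cosh h\le Ce^{-K}$. Summing over contours around the origin gives $m(n)\ge1/2$ for all $n$ when $K$ is large. Then $\chi=\infty$ by (a), and (b) is proved.

At $K_*$ we have $m(R)\ge R^{-2}$ for all $R\ge R_0$. Put $\delta=K_*-K$. By Eq. (9), there is an absolute integer $R_1\ge R_0$ such that $m_K(R)>R^{-3}$ for $R_1\le R\le\delta^{-1/5}$. For these $R$, part (i) and Eq. (8) give

$$\sum_{R^{1/3}\le|x|\le R}G(x)>\varepsilon .$$

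The ranges of summation for $R=R_1^{4^i}$, $i=0,1,\dots$, are disjoint, which yields the bound on $\chi$. The choice $R=\lfloor\delta^{-1/5}\rfloor$ gives $\chi_2:=\sum|x|^2G(x)\ge c\delta^{-2/15}$. Finally, $\chi\le(2r+1)^2+\chi_2/r^2$ for all $r\ge1$. Hence $\chi\le C\chi_2^{1/2}$ and $\xi^2\ge c\chi_2^{1/2}$, which proves (c). $\square$

For $K_2=0$, reversing each $J_{ij}$ independently with a fixed probability below $1/2$ lowers $K$. Thus $g$ is nondecreasing in $K$. Since $\chi<\infty$ is equivalent to summability of $g$, the susceptibility of the ±J model is finite exactly for $K<K_*$.

#### 3. Identities and inequalities for correlation functions

Let the sites of a finite graph $\Gamma$ be divided into $\Gamma_1$ and $\Gamma_2$. The bonds $e_1,\dots,e_n$ between the two parts form the *cut*, and $z_k$ is the end of $e_k$ in $\Gamma_1$. Repetitions among the $z_k$ are allowed. Superscripts $(1)$ and $(2)$ refer to the two parts taken separately.

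We call the cut *planar* if $\Gamma_1$ is drawn in a disc without crossings, with the cut bonds running to distinct points of the boundary circle. Such a drawing exists whenever $\Gamma$ is planar and $\Gamma_2$ is connected.

For $a\in\Gamma_1$, choose a simple curve $\gamma$ from $a$ to the circle that avoids the cut bonds and the other sites and crosses bonds transversally. Number the cut bonds around the circle, starting from the end of $\gamma$. We call $a$ *exposed* if $\gamma$ can be chosen to cross no bond, and we then make this choice.

Let $J^\gamma$ be $J$ with a sign reversal at each crossing of $\gamma$, and let $J^k$ be $J$ reversed on $e_1,\dots,e_k$, with $J^0=J$. We write $J^{\gamma,k}$ when both changes are made.

**Lemma 1.** *For a planar cut, put $u_k=Z^{(1)}_J[\sigma_a\sigma_{z_k}]/Z^{(1)}_{J^\gamma}$. There are a vector $v\in\mathbb R^n$ and an orthogonal matrix $O$, depending only on $J$ in $\Gamma_1$, such that for every function $f$ of the spins in $\Gamma_2$,*

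$$Z_J[\sigma_af]=\frac12\sum_ku_k\big(Z_{J^{\gamma,k-1}}[\sigma_{z_k}f]-Z_{J^{\gamma,k}}[\sigma_{z_k}f]\big),\tag{10}$$

$$Z_J[\sigma_af]=\sum_kv_k\,Z_{J^{\gamma,k-1}}[\sigma_{z_k}f],\tag{11}$$

$$2v_l\,Z_{J^\gamma}=Z_{J^{l-1}}[\sigma_a\sigma_{z_l}]+\sum_kO_{lk}\,Z_{J^k}[\sigma_a\sigma_{z_k}].\tag{12}$$

The proof is in Appendix B. For a fixed sample, the reversed couplings make these identities hard to use. After averaging, the factor $Z_J$ in Eq. (6) allows us to undo the reversals. For a set $B$ of sites, write $\|M(a,\cdot)\|_B^2=\sum_{b\in B}M(a,b)^2$.

**Lemma 2.** *Let the cut be planar, $a\in\Gamma_1$ and $b\in\Gamma_2$. Let $J$ have the law (6) for some weight $\nu\ge0$, and let $\mathcal F$ denote conditioning on $J$ in $\Gamma_1$.*

*(a) If $\nu$ does not depend on the cut bonds, then*

$$\mathbb E\big[\,|M(a,b)|\ \big|\ J\text{ in }\Gamma_1,\ J\text{ in }\Gamma_2\big]\le\sum_k|M^{(1)}(a,z_k)|.\tag{13}$$

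*In (b) and (c), assume instead that $\nu(J^k)\le2\nu(J)$ for all $J$ and $k$.*

*(b) Let $s$ run over the spin configurations of $\Gamma_2$ modulo a global sign, with indicator functions $1_s$. Then*

$$\mathbb E\sum_s\frac{|Z_J[\sigma_a\sigma_b1_s]|}{Z_J}\le4\sqrt n\,\sum_k\mathbb E|M(a,z_k)|.\tag{14}$$

*(c) Suppose that $a$ is exposed and that the $z_k$ are distinct. Put $L=\{z_1,\dots,z_n\}$. For every $B\subset\Gamma_2$,*

$$\mathbb E\big[\|M(a,\cdot)\|_B\,\big|\,\mathcal F\big]\le4\,\mathbb E\big[\|M(a,\cdot)\|_L\,\big|\,\mathcal F\big]\ \mathbb E\Big[\sum_{z\in L}\sum_{w\in B}M(z,w)^2\,\Big|\,\mathcal F\Big]^{1/2}.\tag{15}$$

*Proof.* (a) The uniform average of $Z_J$ over the cut bonds is $Z_J^{(1)}Z_J^{(2)}$. The left side of Eq. (13) is therefore the uniform average of $|Z_J[\sigma_a\sigma_b]|$ divided by $Z_J^{(1)}Z_J^{(2)}$. Apply Eq. (10), and bound each correlation on the right by the corresponding partition function. The uniform average is then at most $\sum_k|u_k|Z^{(1)}_{J^\gamma}Z^{(2)}_J$, as required.

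For the other two parts, the substitution $J\to J^k$ shows that, for every $\phi\ge0$,

$$\mathbb E[\phi(J^k)/Z_J\mid\mathcal F]\le2\,\mathbb E[\phi(J)/Z_J\mid\mathcal F].\tag{16}$$

(b) Equation (11) with $f=\sigma_b1_s$ gives $\sum_s|Z_J[\sigma_a\sigma_b1_s]|\le\sum_k|v_k|Z_{J^{\gamma,k-1}}$. By Eq. (16), the left side of Eq. (14) is at most $2\sqrt n\,\mathbb E[\|v\|_2Z_{J^\gamma}/Z_J]$. Since $O$ is orthogonal, Eq. (12) gives

$$2\|v\|_2Z_{J^\gamma}\le\sum_k\big(|Z_{J^{k-1}}[\sigma_a\sigma_{z_k}]|+|Z_{J^k}[\sigma_a\sigma_{z_k}]|\big).$$

A second use of Eq. (16) proves the claim.

(c) Now $J^\gamma=J$. By Eqs. (11) and (16), the left side of Eq. (15) is at most

$$2\sum_k|v_k|\,\mathbb E\big[\|M(z_k,\cdot)\|_B\,\big|\,\mathcal F\big]\le2\|v\|_2\,\mathbb E\Big[\sum_{z\in L}\sum_{w\in B}M(z,w)^2\,\Big|\,\mathcal F\Big]^{1/2}.$$

To bound $v$, divide Eq. (12) by $Z_J$ and take the conditional expectation, under which $v$ and $O$ are constant. We obtain $2v=\alpha+O\beta$, where $|\alpha_k|$ and $|\beta_k|$ are at most $2\mathbb E[|M(a,z_k)|\mid\mathcal F]$ by Eq. (16). Convexity of the norm gives $\|v\|_2\le2\mathbb E[\|M(a,\cdot)\|_L\mid\mathcal F]$. $\square$

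## III. Conclusion

We have shown that the Nishimori line of the square lattice contains a critical point, for uncorrelated disorder and for plaquette couplings up to $1/20$. Correlations decay exponentially throughout the high-temperature phase $K<K_*$. The susceptibility and the correlation length diverge at its end, although the average energy is analytic there.

Several questions remain open. If $K_c$ is the infimum of the couplings at which $m(n)$ does not tend to zero, Theorem 1 gives $K_*\le K_c<\infty$. We have not proved the expected equality $K_*=K_c$, nor continuity of the magnetization. The rates in Theorem 1(c) are far weaker than the power laws found numerically. Planarity is essential to Lemma 1, so the method does not apply in three dimensions.

## Appendix A: Proof of Theorem 2

We take $R$ large throughout. The first three steps prove (i), and the fourth proves (ii).

### 1. Free boundaries for correlated disorder

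We decouple the disorder by a construction of the Edwards–Sokal type [21]. Write

$$e^{K_2\tau_\Box}=e^{-K_2}\big(1+(e^{2K_2}-1)1_{\{\tau_\Box=1\}}\big).$$

Given $\tau$, mark each plaquette with $\tau_\Box=1$ independently with probability $1-e^{-2K_2}\le1/10$. In the joint law, an unmarked plaquette has constant weight, and a marked one imposes $\tau_\Box=1$.

A *cell* is a connected component of the graph formed by all sites and the bonds of marked plaquettes. For $K_2=0$ each cell is a single site. For an integer $\rho$, let $A$ be the union of the cells contained in $U=\{\rho<|x|\le6\rho\}$, and let $M_A$ be the correlation in the graph $A$.

The event $A=D$ says two things. No marked plaquette has corners both in and outside $D$, and each site of $U\setminus D$ is joined to $U^c$ by marked plaquettes avoiding $D$. It places no condition on the marks of the plaquettes of $D$. Summing over those marks shows that, given $A=D$, the disorder in $D$ has law $P_D$.

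It follows that $M_A(z,w)=\mathbb E[\sigma_z\sigma_w\mid A,\ J\text{ in }A]$ for $z,w\in A$. The marks are independent of $\sigma$ given $J$, because $\tau_\Box=J_\Box$. Jensen's inequality therefore gives

$$\mathbb E\big[1_{\{z,w\in A\}}M_A(z,w)^2\big]\le g(z-w).\tag{A1}$$

Call $A$ *thick* if it contains $\{2\rho\le|x|\le5\rho\}$. If it is not thick, a chain of $\rho$ distinct marked plaquettes starts in this set, with consecutive plaquettes sharing a corner. The probability of this is at most $C\rho^2(8/10)^\rho$.

When $A$ is thick, its complement consists of an inner part $A^-\supset B_\rho$ and an outer part $A^+\supset B_{6\rho}^c$. Both are unions of cells. Both are connected, because every cell outside $A$ meets $U^c$. Let $\partial^\pm$ be the set of sites of $A$ adjacent to $A^\pm$, and put

$$V=16\sum_{a\in\partial^+}\sum_{w\in\partial^-}|M_A(a,w)|.$$

We call the scale $\rho$ *good* if $A$ is thick and $V\le R^{-4}$.

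### 2. One annulus

Let $\sqrt R\le\rho\le R/12$ and $q=\lceil12\log R\rceil$. We claim that

$$\mathbb P(\rho\text{ is not good})\le Cq\,s(\rho)+CR^{-2},\qquad s(\rho)=\sum_{\substack{\rho/(2q)<x_1\le\rho/q\\ |x_2|\le R}}g(x).\tag{A2}$$

Every $a\in\partial^+$ has $|a|\ge5\rho$. By rotation symmetry it suffices to bound the probability that $A$ is thick and $V'>R^{-4}/4$, where $V'$ is the part of $V$ with $a_1\ge5\rho$. Choose an integer $r\in(\rho/(2q),\rho/q]$ such that

$$\sum_{|x_2|\le R}g(r,x_2)\le3q\,s(\rho)/\rho.\tag{A3}$$

Condition on $A=D$ with $D$ thick, so that $J$ in $D$ has the law (6). For $i=0,\dots,q$, consider the vertical cut with $\Gamma_1=D\cap\{x_1\ge4\rho-ir\}$. Let $L_i$ and $\mathcal F_i$ be the corresponding $L$ and $\mathcal F$. The $\mathcal F_i$ increase with $i$, and $\partial^-\subset\Gamma_2$ for every $i$.

Lemma 2(c) applies to each of these cuts. The half-plane serves as the disc, and the cut bonds are ordered by height. Each $a\in\partial^+$ with $a_1\ge5\rho$ is exposed, since $\gamma$ can follow a lattice path through $A^+$. The map $J\to J^k$ reverses a cyclic interval of cut bonds and so changes at most two plaquettes of $D$. It thus changes $\nu$ by a factor of at most $e^{4K_2}<2$.

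With the sum over $a$ restricted to these sites, define

$$X_i=\sum_a\mathbb E\big[\|M_D(a,\cdot)\|_{L_i}\,\big|\,\mathcal F_i\big],\qquad y_i^2=\mathbb E\Big[\sum_{z\in L_i}\sum_{w\in L_{i+1}}M_D(z,w)^2\,\Big|\,\mathcal F_i\Big],$$

and $Y_i=4y_i+1/10$, the last two for $i<q$. Equation (15) gives $\mathbb E[X_{i+1}\mid\mathcal F_i]\le X_iY_i$. Hence $X_i/(Y_0\cdots Y_{i-1})$ is a supermartingale, and no independence of the $Y_i$ is needed. Since $|D|\le CR^2$, $|L_i|\le CR$ and $|M_D|\le1$,

$$\mathbb E\frac{X_q}{Y_0\cdots Y_{q-1}}\le\mathbb EX_0\le CR^3.$$

The same crude bounds, with Eq. (15) for the last cut and $B=\partial^-$, give $\mathbb E[V'\mid\mathcal F_q]\le CR^3X_q$.

Let $\mathcal E$ be the event $q^{-1}\sum_{i<q}y_i^2\le1/400$, which is determined by $\mathcal F_q$. On $\mathcal E$ the arithmetic mean of the $Y_i$ is at most $0.3$, so their product is at most $e^{-q}\le R^{-12}$. Therefore $\mathbb E[V'1_{\mathcal E}]\le CR^{-6}$, and

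$$\mathbb P(\mathcal E\text{ and }V'>R^{-4}/4)\le CR^{-2}.$$

Now average over $D$. Each column of $U$ has at most $12\rho+1$ sites. Markov's inequality and Eqs. (A1) and (A3) give

$$\mathbb P(A\text{ is thick and }\mathcal E\text{ fails})\le400(12\rho+1)\sum_{|x_2|\le R}g(r,x_2)\le Cq\,s(\rho).$$

This proves Eq. (A2).

### 3. Many annuli

Take the scales $\rho_j=8^j\lceil\sqrt R\,\rceil$ for $0\le j<j_0=\lceil(\log R)/5\rceil$. All of them satisfy $\rho_j\le R/12$. The sets over which the $s(\rho_j)$ are summed are disjoint and lie in $\{R^{1/3}\le|x|\le R\}$. The hypothesis of (i) thus gives $\sum_js(\rho_j)\le\varepsilon$.

Since $|M_A|$ is gauge invariant, goodness of $\rho_j$ depends only on $\tau$ and the marks on the plaquettes touching the annulus $U_j$. These regions are at distance at least $\sqrt R$ from each other, and the marks are independent given $\tau$. Apply Eq. (3) successively, and then Eq. (A2) and the inequality of arithmetic and geometric means:

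$$\mathbb P(\text{no }\rho_j\text{ is good})\le\prod_j\big(Cq\,s(\rho_j)+CR^{-2}\big)\le\Big(\frac{Cq\varepsilon}{j_0}+CR^{-2}\Big)^{j_0}\le R^{-4}.\tag{A4}$$

The last step holds for a small absolute $\varepsilon$, because $q/j_0$ is bounded and the base can be made smaller than $e^{-20}$.

It remains to show that a good annulus screens the origin. Condition on all the marks, and suppose that $A$ is thick. No marked plaquette contains a bond leaving $A^-$ or $A$. The disorder in $A^-\cup A$ and on the bonds leaving it is therefore independent of the rest.

Replace $A^+$ by one site $\infty$, absorbing its spins into the adjacent couplings. The couplings of the resulting finite graph have the law (6), where $\nu$ is the indicator that $J_\Box=1$ on the marked plaquettes. The same is true of the graph $A^-\cup A$. Moreover,

$$W:=\mathbb E[\sigma_0\mid\text{marks},\ J,\ \sigma\text{ in }A^+]=M(0,\infty).$$

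Apply Eq. (13) first with $\Gamma_1=A^-\cup A$ and $\Gamma_2=\{\infty\}$. This bounds the conditional mean of $|W|$ by $4\sum_{a\in\partial^+}|M_{A^-\cup A}(0,a)|$. Apply it again to each term, with $\Gamma_1=A$, $\Gamma_2=A^-$ and $b=0$. Both cuts are planar because $A^\pm$ are connected. We obtain

$$\mathbb E\big[\,|W|\ \big|\ \text{marks},\ J\text{ in }A^-,\ J\text{ in }A\big]\le V.\tag{A5}$$

Let $\mathcal E_j$ be the event that $\rho_j$ is the first good scale. The earlier annuli lie in $A_j^-$, so $\mathcal E_j$ is determined by the conditioning in Eq. (A5) at scale $\rho_j$.

By Eq. (7), $m(R)=\mathbb E[\sigma_0\zeta]$ for a sign $\zeta$ determined by $J$ and by $\sigma$ outside $B_R$. On $\mathcal E_j$ we have $B_R^c\subset A_j^+$. Hence

$$\mathbb E[\sigma_0\zeta1_{\mathcal E_j}]\le\mathbb E[|W_j|1_{\mathcal E_j}]\le R^{-4}\,\mathbb P(\mathcal E_j).$$

Summing over $j$ and adding Eq. (A4) gives $m(R)\le2R^{-4}\le R^{-3}$, which proves (i).

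### 4. Exponential decay

Let $n\ge2R+1$. In Eq. (7), condition also on the spins of the shell $B_{2R}\setminus B_R$ modulo a global sign. In the original gauge this forces all spins of the shell to be equal. The magnetization at the origin then factorizes as $\langle S_0\rangle_R^+\,W'$, where $W'$ is the thermal average of the common spin of the shell.

The factor $W'$ depends only on bonds with an end outside $B_{2R}$. It is unchanged if all spins of $B_{2R}$ are forced to be equal. By Eq. (3),

$$m(n)\le\big(m(R)+CR^2e^{-cR}\big)\,\mathbb E|W'|.\tag{A6}$$

Condition on the disorder on bonds not touching $B_n$, and merge the exterior of $B_n$ into one site $a$ as before. The couplings have the law (6) with $\nu=\exp(K_2\sum J_\Box)$, where the exterior bonds are frozen.

Take $\Gamma_2=B_{2R}$. This cut is planar and has at most $20R$ bonds. Reversing an interval of them changes at most two plaquettes, so Lemma 2(b) applies. The left side of Eq. (14) is the conditional mean of $|W'|$.

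Each $z_k$ has $|z_k|=2R+1$. After averaging over the frozen bonds, Eq. (7) and translation invariance give $\mathbb E|M(a,z_k)|\le m(n-2R-1)$. If $m(R)\le R^{-2}$, Eq. (A6) now yields

$$m(n)\le CR^{3/2}\big(R^{-2}+CR^2e^{-cR}\big)\,m(n-2R-1)\le\tfrac12\,m(n-2R-1).$$

Iteration proves (ii). $\square$

## Appendix B: Proof of Lemma 1

For $I\subset\{1,\dots,n\}$ put $\sigma_I=\prod_{k\in I}\sigma_{z_k}$ and

$$\Omega(I)=Z^{(1)}_{J^\gamma}[\sigma_I],\qquad\Omega'(I)=Z^{(1)}_J[\sigma_a\sigma_I].$$

We first show that

$$\Omega(\emptyset)\,\Omega'(I)=\sum_{k\in I}(-1)^{|I\cap[1,k-1]|}\,\Omega'(\{k\})\,\Omega(I\setminus\{k\}).\tag{B1}$$

This is a form of the known Pfaffian relation for order and disorder variables [14–16]. We include a proof to fix the signs, adapting the path-switching argument for matchgate identities [22].

Both sides vanish for even $|I|$, so let $|I|$ be odd. Regard each cut bond $e_k$ as a dangling bond labelled $k$, and a short initial piece of $\gamma$ as a dangling bond labelled $0$. For a set $X$ of labels, let $\mathcal S(X)$ be the family of bond sets that have even degree at every site of $\Gamma_1$ and contain exactly the dangling bonds in $X$.

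Give a set $S$ the weight $\prod tJ_{ij}$, taken over its ordinary bonds. If $0\notin X$, multiply this by $(-1)^{|S\cap\gamma|}$, where $|S\cap\gamma|$ counts crossings. By the high-temperature expansion, the total weights of $\mathcal S(I)$ and $\mathcal S(I\cup\{0\})$ are $\Omega(I)$ and $\Omega'(I)$, for any $I$.

Let $T=I\cup\{0\}$ and $p(k)=|I\cap[1,k]|$. Consider the triples $(k,S,S')$ with

$$k\in T,\qquad S\in\mathcal S(\{0\}\triangle\{k\}),\qquad S'\in\mathcal S(I\triangle\{k\}).$$

Equation (B1) says that the products of the two weights, multiplied by $(-1)^{p(k)}$, sum to zero over these triples.

At each site, fix a non-crossing pairing for every even set of incident bonds. This resolves $D=S\triangle S'$ into disjoint loops and paths, and the paths pair the labels in $T$. Let $\pi$ be the path from $k$, and let $l$ be its other end. The map

$$(k,S,S')\mapsto(l,S\triangle\pi,S'\triangle\pi)$$

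is an involution without fixed points, and it preserves the product of the factors $tJ_{ij}$. We check that it reverses the remaining sign.

Suppose $k,l\ne0$. The crossing sign changes by $(-1)^{|\pi\cap\gamma|}$. Consider the side of $\pi$ not containing the point where $\gamma$ meets the circle. It contains the $|p(k)-p(l)|-1$ labels between $k$ and $l$, and it contains $0$ exactly when $|\pi\cap\gamma|$ is odd. The labels on this side are paired among themselves. Hence $p(k)-p(l)+|\pi\cap\gamma|$ is odd, as required.

Otherwise we may suppose $k=0$. The crossing sign passes from $S$ to $S'\triangle\pi$, and so changes by $(-1)^{|(D\setminus\pi)\cap\gamma|}$. The curve $\pi\cup\gamma$ joins two points of the circle with $p(l)-1$ labels between them. The other curves of $D$ do not meet $\pi$, so they cross $\gamma$ a total of $p(l)-1$ times modulo 2. Together with the factor $(-1)^{p(l)}$, the sign is again reversed. This proves Eq. (B1).

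Now introduce fermion operators on functions of $I$ by

$$(\theta_kX)(I)=1_{\{k\in I\}}(-1)^{|I\cap[1,k-1]|}X(I\setminus\{k\}).$$

They anticommute, and their adjoints satisfy $\theta_l^*\theta_k+\theta_k\theta_l^*=\delta_{kl}$. Equation (B1) reads

$$\Omega'=\sum_ku_k\theta_k\Omega.\tag{B2}$$

Let $F$ be the real antisymmetric matrix with $F_{lk}=\Omega(\{l,k\})/\Omega(\emptyset)$ for $l<k$. For even $I$ with $l=\min I$, apply Eq. (B1) to the couplings $J^\gamma$, the set $I\setminus\{l\}$ and the site $z_l$, which is exposed along $e_l$. The result is the row expansion of a Pfaffian, so $\Omega(I)=\Omega(\emptyset)\operatorname{Pf}F_I$ by induction. Equivalently, $\Omega=\Omega(\emptyset)\exp(\sum_{l<k}F_{lk}\theta_l\theta_k)\delta_\emptyset$.

In vector notation this gives the first identity below. The second follows from Eq. (B2) by anticommutation:

$$(\theta^*-F\theta)\Omega=0,\qquad(\theta^*-F\theta)\Omega'=u\,\Omega.\tag{B3}$$

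Put $\psi_k=\theta_k^*+\theta_k$ and $\bar\psi_k=\theta_k^*-\theta_k$. These operators act by

$$(\psi_kX)(I)=(-1)^{|I\cap[1,k-1]|}X(I\triangle\{k\}),\qquad(\bar\psi_kX)(I)=(-1)^{|I\cap[1,k]|}X(I\triangle\{k\}).$$

Since $F$ is antisymmetric, $1\pm F$ are invertible and $O=(1-F)^{-1}(1+F)$ is orthogonal. Put $v=(1-F)^{-1}u$. The first identity in Eq. (B3) gives $\psi\Omega=(1+F)\theta\Omega$, and we have $2(\theta^*-F\theta)=(1-F)\psi+(1+F)\bar\psi$. Equations (B2) and (B3) therefore become

$$\Omega'=\frac12\sum_ku_k(\psi_k-\bar\psi_k)\Omega=\sum_kv_k\psi_k\Omega,\qquad2v\,\Omega=\psi\Omega'+O\bar\psi\Omega'.\tag{B4}$$

Finally, multiply the $I$ component of Eq. (B4) by

$$\prod_{k\in I}(tJ_{e_k})\;Z^{(2)}_J\Big[f\prod_{k\in I}\sigma_{z_k'}\Big],$$

where $z_k'$ is the end of $e_k$ in $\Gamma_2$, and sum over $I$. This restores the cut bonds and $\Gamma_2$. The operator $\psi_k$ inserts $\sigma_{z_k}$ and reverses $e_1,\dots,e_{k-1}$, while $\bar\psi_k$ inserts $\sigma_{z_k}$ and reverses $e_1,\dots,e_k$. We obtain Eqs. (10) and (11), and Eq. (12) with $f=1$. $\square$
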